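# A Square-Root Law for Outcome-Preserving Speedup of Modules of Learning Automata

Claude

*Autonomous unpublished manuscript*

***Abstract*—A module of $n$ reward-inaction automata with normalized learning parameter $b$ is meant to do in $k$ rounds what one automaton does in $nk$ steps. The range of $n$ for which this holds at all times is determined for common payoff games with binary payoffs and reward probabilities at least $d>0$. The laws of the two action probability vectors stay within Wasserstein distance $Cn\sqrt b$, where $C$ depends only on $d$ and the total number of actions. Ties and degenerate equilibria are allowed. In the worst case, a speedup of order $b^{-1/2}$ is the limit. From suitable initial states of a $2\times2$ game, a module of that order converges with high probability to the inferior mode, while the sequential algorithm finds the optimum. Redesigning the fuser does not remove the limit. No memoryless, uniformly Lipschitz fuser that uses each player's own payoff totals, and takes vanishing steps of larger order than $\sqrt b$, preserves the outcome probabilities in all $2\times2$ games, however much the module is enlarged.**

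## I. Introduction

A learning automaton (LA) using the $L_{R-I}$ algorithm needs a small learning parameter to be accurate, and this makes it slow [2]. Thathachar and Arvind [1] replace the LA by a module of $n$ LA with a shared action probability vector. A fuser adds their updates, each with weight $b$ (written $\tilde\lambda$ in [1]). For one module in a stationary environment, they prove an accuracy bound that involves $b$ and not $n$. The only restriction they identify on the resulting $n$-fold speedup is $nb\le1$ [1, Remark 5].

For games, the argument in [1] is that the parallel and sequential algorithms have the same ordinary differential equation (ODE), up to a change of time scale. Modules are applied to the Goore game in [3], and parallel reward-inaction learning is related to the replicator equation in [6]. The ODE approximation [4], [5], however, holds over bounded intervals. It does not say which mode is selected near the boundary of a basin, or what happens when payoffs are tied.

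This paper determines how large a module can be if it is to keep both the $n$-fold speedup and the outcome of the sequential algorithm. The worst-case threshold is $b^{-1/2}$, far below the ceiling $b^{-1}$.

- For binary payoffs with reward probabilities bounded below, the two algorithms agree in law up to $Cn\sqrt b$ at all times. One constant serves all such games of a given size and all initial states (Theorem 1).
- When $n\sqrt b\to\gamma>0$, the outcome probabilities in a $2\times2$ game can differ by $2\Phi(\mu_0\gamma)-1$. Here $\Phi$ is the normal distribution function and $\mu_0>0$ (Theorem 2).
- Beyond this scale, every memoryless, uniformly Lipschitz small-step fuser that uses only the player's own payoff totals fails in some $2\times2$ game (Theorem 3).

The closest related work concerns the linear scaling rule for stochastic gradient descent [7]. Square-root batch sizes occur in regret bounds for convex problems [8]. Finite-horizon approximations, and a necessary condition for the rule in scale-invariant networks, are given in [9]. The time-uniform approximations in [10]–[12] use strong convexity or injected Gaussian noise, and the nonconvex discussion in [11] reaches a logarithmic horizon. Here the noise vanishes at the boundary, there are many absorbing states, and no nondegeneracy of the equilibria is assumed.

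Several tools are borrowed. They are Hoeffding's decomposition [13], the Margulis–Russo formula [14], the leave-one-out device of Stein's method, and the exponential test function of [1], [2]. Lemma 2 is an analog of the reverse Poincaré inequality [15], based on the distance diminishing property [16]. Section III combines the standard analysis of exit from a saddle [17] with the first-order bias of Euler's method.

The upper bound is proved in Section II. Section III gives the example, and Section IV treats general fusers.

## II. Modules in Common Payoff Games

Each player has at least two actions, and there are $D$ actions in all, indexed by $c$. A *state* $p=(p_c)$ lists all the action probabilities. Initial probabilities are always positive.

In a *play* at $p$, an action profile $a$ is drawn from the product distribution $\pi_p$. All players receive the payoff $\beta\in\{0,1\}$, where
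$$\Pr\{\beta=1\mid a\}=f(a)\ge d>0.$$
Let $\iota(a)\in\{0,1\}^D$ indicate the actions used, and let $\xi\triangleq\beta(\iota(a)-p)$. Algorithm (19) of [1] is
$$p^{(n)}(k+1)=p^{(n)}(k)+b\sum_{l=1}^n\xi^l,\qquad \lambda\triangleq nb\le1, \tag{1}$$
where the $\xi^l$ come from independent plays at $p^{(n)}(k)$. The case $n=1$ is the sequential algorithm.

States are compared in the maximum norm. For random states, the Wasserstein distance $\operatorname{dist}(P,P')$ is the supremum of $|E\varphi(P)-E\varphi(P')|$ over 1-Lipschitz $\varphi$. In this section $C$, and the meaning of "small," depend only on $D$ and $d$.

Put $F(p)\triangleq E\beta$ and $h(p)\triangleq E\xi$. Then $h_c=p_cg_c$, where $g_c(p)\triangleq E[f\mid c\text{ is played}]-F(p)$.

Under $\pi_p$, write $f=\sum_Sf_S$. Here $S$ runs over sets of players, and $f_S$ depends only on their actions and has mean zero in each of them. Let $H_k(p)^2\triangleq\sum_{|S|=k}\|f_S\|^2$, with the norm of $L^2(\pi_p)$. If $c$ belongs to player $i$, then $g_c=f_{\{i\}}(c)$ and $h_c=\operatorname{Cov}(f_{\{i\}},\iota_c)$. Hence
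$$\sqrt{p_c}\,|g_c|\le H_1,\qquad |h_c|\le\sqrt{p_c(1-p_c)}\,H_1. \tag{2}$$

### A. Analysis

A *schedule* divides the plays into consecutive blocks. The plays of a block are made at one state, which is then updated as in (1). The module is obtained from the sequential algorithm by removing block boundaries. The effects of these removals will be shown to be summable over the whole run.

*1) Bounds Over the Whole Run:* Define
$$\Theta(p)^2\triangleq bH_1^2+b^2H_2^2+b^3\sum_c\frac{p_c(1-p_c)}{(p_c+b)^2},\qquad \rho(p)\triangleq\sum_{c:\,p_c<2b}p_c. \tag{3}$$

*Lemma 1:* Suppose that $mb$ is small for every block length $m$. Then
$$\sum_{\text{blocks}}m\,E[\Theta(p)^2+\rho(p)]\le C,$$
where $p$ is the state at the start of the block. For an infinite schedule, the state converges to a pure profile w.p. 1.

*Proof:* Let a block take $p$ to $p'$. Multilinearity and the mean zero property give
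$$F(p')-F(p)=\sum_{S\ne\emptyset}b^{|S|}\sum_{(l_i)\in\{1,\dots,m\}^S}f_S\big((a_i^{l_i})_{i\in S}\big)\prod_{i\in S}\beta^{l_i}.$$
Group the terms by the partition of $S$ into classes $B$ with equal $l_i$. Since $\beta$ is binary, a term has expectation
$$E\Big[f_S\prod_BE(f\mid a_B)\Big]=E\Big[f_S\prod_Bf_B\Big].$$
Put $V\triangleq\sum_{S\neq\emptyset}b^{|S|}\|f_S\|^2$. Partitions with one class contribute $mV$ in total. Any other partition contributes at most $\prod_Bmb^{|B|}\|f_B\|$ in absolute value, and each factor is at most $\min(1,m\sqrt{bV})$. Therefore
$$EF(p')-F(p)\ge mV(1-Cmb)\ge mV/2. \tag{4}$$
Summing (4) bounds the first two terms of $\Theta^2$.

Now fix $c$ and write $x=p_c$. By Bernoulli's inequality, the expected increase of $e^{-\theta x}$ over a block is at least $m$ times its expected increase over one play. The same then holds for
$$-\ln(x+b)=\int_0^\infty\big(e^{-\theta(x+b)}-e^{-\theta}\big)\,\frac{d\theta}{\theta}.$$
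We have $E\xi_c^2\ge dx(1-x)$, and $-\ln(1+z)\ge-z+z^2/6$ on $(-1,1]$. With (2), the expected increase of $-\ln(x+b)$ in one play is at least
$$\frac{db^2x(1-x)}{6(x+b)^2}-\frac{b\sqrt{x(1-x)}}{x+b}H_1\ \ge\ \frac{db^2x(1-x)}{12(x+b)^2}-\frac3dH_1^2.$$
The range of this function has length at most $1/b$, and $\sum mEH_1^2\le2/b$ by (4). This bounds the third term of $\Theta^2$.

For $\rho$, use $e^{-\theta x/b}$ with $\theta=8/d$. Then
$$Ee^{-\theta\xi_c}-1\ge d(1-x)(e^{\theta x}-1)-x\big(1-e^{-\theta(1-x)}\big).$$
For $x\le1/2$, the right side is at least $x$. For $x>1/2$, it is at least $(1-x)(d\theta^2/8-\theta)=0$. Summing gives $\sum mE[xI\{x<2b\}]\le e^{2\theta}$.

Finally, the bound implies $p_c(1-p_c)\to0$ w.p. 1. Since the steps are small, $p_c$ converges to 0 or 1. □

*2) Dependence on the State:* For the rest of this subsection, $b$ is small and blocks have length at most $b^{-1/2}$.

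Fix a finite schedule and a 1-Lipschitz $\varphi$ with values in $[0,1]$. Append a *test block* of $\lfloor1/b\rfloor$ plays at the final state. Let $Y$ be the value of $\varphi$ at the action frequencies of the test block. Then $EY$ is within $C\sqrt b$ of the expectation of $\varphi$ at the final state.

Fix a block boundary before the test block, and number the later plays $t=1,2,\dots$. Let $E_p$ denote expectation given state $p$ at that boundary. Put $u(p)\triangleq E_pY$, and let $U_t$ be the conditional expectation of $Y$ after play $t$. Define
$$W(p)\triangleq\sum_{t\ge1}e^{-dbt/4}E_p(U_t-U_{t-1})^2\le1.$$
The function $u$ is a polynomial, so it can be evaluated at complex points.

*Lemma 2:* Let $v\in\mathbb C^D$ sum to zero over each player's actions, and let $\|v\|_p^2\triangleq\sum_c|v_c|^2/p_c\le Rb$. If $b$ is small enough in terms of $R$ and $d$, then
$$|u(p+v)-u(p)|\le C_R\sqrt{W(p)}.$$

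*Proof:* Fix a sequence of profiles and payoffs. A block with $q$ rewards multiplies the state by $1-bq$ and adds a nonnegative vector that does not depend on the state. Suppose that play $t$ is made at $y_t$ when the start is $p$. It is then made at $y_t+w_tv$ when the start is $p+v$, where $w_t$ is the product of the factors $1-bq$ over the completed blocks. Moreover,
$$y_t\ge w_tp,\qquad w_t\le\exp\Big(1-b\sum_{s<t}\beta_s\Big).$$
For the profile $a$ of play $t$, put $L_t\triangleq\prod_i(1+w_tv_{a_i}/y_{t,a_i})$. Given the past, $L_t$ has mean one and
$$1+\chi_t\triangleq E[|L_t|^2\mid\text{past}]\le\exp\big(w_t^2\|v\|_{y_t}^2\big)\le e^{Rbw_t}.$$
Thus $\Lambda_t\triangleq L_1\cdots L_t$ is a martingale. Summing over sequences shows that $u(p+v)=E_p[\Lambda Y]$, where $\Lambda$ is its final value. Hence
$$u(p+v)-u(p)=\sum_tE_p[(\Lambda_t-\Lambda_{t-1})(U_t-U_{t-1})]. \tag{5}$$

Let $\tilde E$ refer to the process in which the distribution of the $s$th profile is reweighted by $|L_s|^2/(1+\chi_s)$. Then
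$$E_p|\Lambda_t-\Lambda_{t-1}|^2=\tilde E\Big[\chi_t\prod_{s<t}(1+\chi_s)\Big]\le2Rb\,\tilde E\big[w_te^{Rb\sum_sw_s}\big].$$
Every profile is rewarded with probability at least $d$. The payoffs of the reweighted process therefore dominate independent Bernoulli($d$) variables. It follows that $\tilde Ew_t^2\le Ce^{-dbt}$ and
$$\sum_sw_s\le\sum_{m\ge0}e^{1-bm}G_m,$$
where the $G_m$ are independent geometric variables of mean $1/d$. Since $Ee^{\theta G_m}\le e^{2\theta/d}$ for small $\theta\ge0$, we get $\tilde Ee^{2Rb\sum w_s}\le C_R$.

The Cauchy–Schwarz inequality now gives $E_p|\Lambda_t-\Lambda_{t-1}|^2\le C_Rbe^{-dbt/2}$. A second application, to (5) with weights $e^{\pm dbt/4}$, proves the lemma. □

*3) Removal of One Boundary:* Consider two schedules that differ in one place. The first has a block of length $j+1$ where the second has a block of length $j$ followed by a single play. Let $u$ and $W$ refer to the boundary after these $j+1$ plays. Given state $p$ before them, let $\mathcal E(p)$ be the difference between the two values of $EY$.

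*Lemma 3:* If $z$ is the state after these plays, under either schedule, then
$$|\mathcal E(p)|\le Cjb\,\Theta(p)\,\big(EW(z)+\rho(p)/b\big)^{1/2}. \tag{6}$$

*Proof:* For each player, call one most probable action under $p$ *major* and the others *minor*. Use the minor probabilities as coordinates, so that $\partial_c$ moves mass from the major action to $c$. The indices $c,c',e$ below are minor. In all states that occur, the major probabilities are at least $1/(2D)$.

Let $s$ be $p$ plus $b$ times the sum of the first $j$ increments, and put
$$G(y,s)\triangleq\sum_af(a)\pi_y(a)\big[u(s+b(\iota(a)-y))-u(s)\big].$$
Then $\mathcal E(p)=E[G(p,s)-G(s,s)]$.

Let $\xi$ and $\iota$ belong to the first play. Let $E_1$ average over that play, with $x\triangleq s-b\xi$ fixed. By the symmetry of the $j$ plays,
$$\mathcal E(p)=-jb\int_0^1E\mathcal T\,d\theta,\qquad \mathcal T\triangleq\sum_eE_1\Big[\xi_e\frac{\partial G}{\partial y_e}(y,s)\Big], \tag{7}$$
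where $y=y^0+\theta b\xi$ and $y^0=p+\theta(x-p)$.

Write $\nu_c\triangleq\iota_c+x_c$, and $x^I\triangleq\prod_{c\in I}x_c$ for a set $I$. Then
$$p_c,\,y_c^0\le2x_c,\qquad |\xi_c|,\,y_c\le2\nu_c,\qquad |y-p|\le\sqrt b,\qquad E_1\prod_{c\in I}\nu_c\le Cx^I. \tag{8}$$
Let $\omega$ be the supremum of $|u(x+v)-u(x)|$ over complex $v$ with $|v_c|\le5\sqrt{bx_c}$. Define
$$\Omega^2\triangleq\omega^2+\sum_{c:\,x_c<b}\frac{x_c}b,\qquad A\triangleq\max_c\frac{\sqrt{x_c}}{x_c+b},\qquad X\triangleq\sum_c\frac{x_c}{p_c}.$$
The aim is to show that $|\mathcal T|\le C\Omega\sqrt X\,\Theta(p)$.

*Step 1: Derivatives of $u$.* Let $J$ be a set of minor actions, and let $\alpha$ be a multi-index supported in $J$ with $1\le|\alpha|\le3$. Suppose that $|v_c|\le4$ on $J$ and $|v_c|\le4x_c$ off $J$. Then
$$b^{|\alpha|}|\partial^\alpha u(x+bv)|\le C\Omega\prod_{c\in J}\Big(\frac{x_c+b}{x_c}\Big)^{1/2}\Big(\frac b{x_c+b}\Big)^{\alpha_c/2}. \tag{9}$$
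If $x_c\ge b$ throughout $J$, this follows from Cauchy's estimate with radii $\sqrt{bx_c}$.

Otherwise $\Omega((x_c+b)/x_c)^{1/2}\ge1$ for some $c\in J$. Apply Lemma 2, with $W\le1$, at the state whose minor coordinates are $x_c+b$. Cauchy's estimate with radii $\sqrt{b(x_c+b)}$ then gives (9).

Since $\mathcal T$ is linear in $u$, we may split $u$ into its quadratic Taylor polynomial at $x$ and a remainder $r$.

*Step 2: The remainder.* With $s'=s+b(\iota(a)-y)$, the contribution of $r$ to $\partial G/\partial y_e$ is
$$\sum_af(a)\big\{\partial_e\pi_y(a)\,[r(s')-r(s)]-b\,\pi_y(a)\,\partial_er(s')\big\}.$$
Fix $e$, $a$, and the first play, whose profile is $a'$. Let $J_0$ consist of $e$ and the minor actions in $a$ or $a'$. Then
$$\pi_p(a')\,|\xi_e|\,\big(\pi_y(a)+|\partial_e\pi_y(a)|\big)\le Cx^{J_0}.$$
Indeed, each minor action $c$ of $a'$ supplies a factor $p_c$. If $e$ is not in $a'$, then $|\xi_e|\le p_e$. Every other $c\in J_0$ supplies a factor $y_c\le2x_c$.

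Both $s$ and $s'$ have the form $x+bv$, with $|v_c|\le2$ on $J_0$ and $|v_c|\le4x_c$ off $J_0$. Taylor's theorem bounds $|r(s)|$, $|r(s')|$ and $b|\partial_er(s')|$ by sums of terms
$$Cx^{J\setminus J_0}\sup b^3|\partial^\alpha u|,\qquad |\alpha|=3,\quad J=J_0\cup\operatorname{supp}\alpha,$$
the supremum being over the segments from $x$ to $s$ and $s'$. By (9), the contribution of $r$ to $|\mathcal T|$ is at most
$$C\Omega b^{3/2}\max_{J,\alpha}\prod_{c\in J}x_c^{1/2}(x_c+b)^{(1-\alpha_c)/2}\le C\Omega b^{3/2}A.$$
For the last inequality, factors with $\alpha_c\le2$ are at most 2. Some $\alpha_c$ is odd, and its factor is at most $2A$.

*Step 3: The polynomial.* Put $u_c\triangleq b\partial_cu(x)$ and $u_{cc'}\triangleq b^2\partial_c\partial_{c'}u(x)$. Let $I$ be the set of indices of the coefficient considered. By (9),
$$|u_c|,|u_{cc'}|\le C\Omega\sqrt{b/x^I},\qquad |u_{cc'}|\le\frac{C\Omega b}{\sqrt{x_cx_{c'}}},\qquad |u_{cc'}|\,x^I\le C\Omega bA. \tag{10}$$
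Let $\Sigma(y)$ be the second moment matrix of an increment at $y$. For the Taylor polynomial,
$$G=\sum_cu_ch_c(y)+\tfrac12\sum_{c,c'}u_{cc'}\Sigma_{cc'}(y)+\sum_{c,c'}u_{cc'}h_c(y)\xi_{c'}. \tag{11}$$

Let $P$ be $h_c$ or $\Sigma_{cc'}$. It equals $y^I$ times a polynomial with bounded coefficients. Expanding about $y^0$ and using (8) and (2),
$$E_1[\xi_e\partial_eP(y)]=h_e(p)\,\partial_eP(y^0)+O(bx^I)=O\big(H_1\sqrt{x^I}+bx^I\big).$$
The first two sums in (11) thus contribute at most $C\Omega(\sqrt bH_1+b^{3/2}A)$.

For the third sum, (8) gives
$$\partial_eh_c(y)=\delta_{ec}\,g_c(p)+y_c^0\,\partial_eg_c(p)+O\big(\sqrt b(\delta_{ec}+\nu_c)\big).$$
This is to be multiplied by $u_{cc'}\xi_e\xi_{c'}$ and averaged. By (2), (8) and (10), the first term contributes at most $C\Omega\sqrt{bX}H_1$, and the last at most $C\Omega b^{3/2}A$.

For the middle term, let $c$ and $e$ belong to players $i$ and $i'$, and let $e^*$ be the major action of $i'$. Then
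$$\partial_eg_c(p)=\begin{cases}f_{\{i,i'\}}(c,e)-f_{\{i,i'\}}(c,e^*),&i\ne i',\\ f_{\{i\}}(e^*)-f_{\{i\}}(e),&i=i'.\end{cases}$$
As $p_e\le p_{e^*}$, we have $\sqrt{p_cp_e}\,|\partial_eg_c(p)|\le2(H_1+H_2)$. Also $|E_1\xi_e\xi_{c'}|\le\sqrt{p_ep_{c'}}$. By (10), the middle term contributes at most $C\Omega b\sqrt X(H_1+H_2)$.

*Step 4: Averaging.* Minor actions have $p_c\le1/2$ and $x_c\ge p_c/2$. Hence $X\ge1/2$ and $b^3A^2\le8X\Theta(p)^2$. Steps 2 and 3 now give $|\mathcal T|\le C\Omega\sqrt X\,\Theta(p)$.

Every coordinate, major or minor, satisfies $(1-4b)x_c\le z_c\le x_c+2b$. Therefore $\|x+v-z\|_z^2\le Cb$ for all $v$ in the definition of $\omega$. Lemma 2 at $z$ gives $\omega^2\le CW(z)$.

Finally, $Ex_c\le2p_c$, and $x_c<b$ implies $p_c<2b$. So $EX\le2D$ and $E\Omega^2\le C\,EW(z)+2\rho(p)/b$. The Cauchy–Schwarz inequality in (7) proves (6). □

### B. Speed of Convergence and Module Size

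*Theorem 1:* There is $C=C(D,d)$ with the following property. For every common payoff game with $D$ actions, binary payoffs and $f\ge d$, every common initial state, and all $n,b$ with $nb\le1$,
$$\sup_{k\ge0}\ \operatorname{dist}\big(p^{(n)}(k),\,p^{(1)}(nk)\big)\le Cn\sqrt b. \tag{12}$$
If $Cn\sqrt b<1$, both algorithms converge to pure profiles w.p. 1, and the laws of their limits are within $Cn\sqrt b$ in total variation.

*Proof:* The distance is at most one, so we may assume that $n\sqrt b$ is small. Fix $k$ and $\varphi$, and divide the first $nk$ plays into $k$ rounds of $n$.

Fix $1\le j<n$. For $\epsilon\in\{0,1\}^k$, consider the schedule whose $m$th round is a block of length $j+\epsilon_m$ followed by single plays. Let $\Pi(\epsilon)$ be its value of $EY$. Let $\Delta_m\Pi(\epsilon)$ be the difference between the values with $\epsilon_m=1$ and $\epsilon_m=0$.

Run the schedule $\epsilon$. Let $p_m$ be the state at the start of round $m$, and $z_m$ the state $j+1$ plays later. By Lemma 3,
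$$\sum_m|\Delta_m\Pi(\epsilon)|\le Cjb\Big(\sum_mE\Theta(p_m)^2\Big)^{1/2}\Big(\sum_mE\big[W_m(z_m)+\rho(p_m)/b\big]\Big)^{1/2}.$$
Each $p_m$ starts a block of length at least $j$. By Lemma 1, the sums of $E\Theta^2$ and $E\rho$ are at most $C/j$.

All the terms $EW_m(z_m)$ are discounted sums of squared increments of one martingale with values in $[0,1]$. Their starting times are $n$ apart, so
$$\sum_mEW_m(z_m)\le(1-e^{-dbn/4})^{-1}\le\frac C{jb}.$$
Consequently $\sum_m|\Delta_m\Pi(\epsilon)|\le C\sqrt b$ for every $\epsilon$.

Now let the $\epsilon_m$ be independent Bernoulli($\theta$) variables. Differentiating the finite sum gives $\frac d{d\theta}E\Pi=\sum_mE\Delta_m\Pi$. Thus changing $j$ to $j+1$ in every round changes $EY$ by at most $C\sqrt b$. Summing over $j$ and adding the error of the test block proves (12).

Convergence follows from Lemma 1. Distinct pure profiles are at distance one, so letting $k\to\infty$ gives the last assertion. □

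*Remark 1:* Suppose that the sequential algorithm reaches the optimum with probability $1-\delta$. A module with small $n\sqrt b$ then does so with probability at least $1-\delta-Cn\sqrt b$. Since $F$ is Lipschitz, its learning curve is the sequential one compressed $n$-fold, with an error of the same order. No payoff gap enters these bounds.

## III. Bimodal Games

From now on there are two players with two actions each, and $x,y$ are the probabilities of their first actions. Let $\mathcal G$ be the class of games with $f\ge1/4$ and
$$F=F^*+\kappa(x-x^*)(y-y^*),\qquad \kappa>0,\quad 0<x^*,y^*<1.$$
The modes are $(0,0)$ and $(1,1)$. The ODE is $\dot p=h=(x(1-x)F_x,\ y(1-y)F_y)$, where $F_x,F_y$ are partial derivatives.

### A. Selection of the Mode

Let
$$\mathcal D(x^*,x)\triangleq x^*\ln\frac{x^*}x+(1-x^*)\ln\frac{1-x^*}{1-x},\qquad \phi_1\triangleq\operatorname{sgn}(x-x^*)\sqrt{\mathcal D(x^*,x)},$$
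and define $\phi_2$ from $y$ in the same way. Each is a diffeomorphism of $(0,1)$ onto $\mathbb R$. With $S\triangleq\phi_1+\phi_2$ and $R\triangleq\phi_1-\phi_2$, the ODE becomes
$$\dot S=KS,\qquad \dot R=-KR,\qquad K\triangleq\frac{\kappa(x-x^*)(y-y^*)}{2\phi_1\phi_2}. \tag{13}$$
The function $K$ extends to a smooth positive function on the open square. The curve $S=0$ is the *separatrix* between the two basins.

Let $\Xi$ be the covariance matrix of $\xi$, which is positive definite in the open square. For $p_0$ on the separatrix, define the following integrals along the solution from $p_0$:
$$\mu\triangleq\frac12\int_0^\infty\nabla^2S[h,h]\,e^{-\int_0^tK}dt,\qquad \sigma^2\triangleq\int_0^\infty\nabla S^{\mathsf T}\Xi\,\nabla S\,e^{-2\int_0^tK}dt>0.$$

*Proposition 1:* Let $b\to0$ and $n\sqrt b\to\gamma<\infty$. Let the game converge to a member of $\mathcal G$, and let $p(0)$ converge to a point $p_0$ of its separatrix, with $S(p(0))/\sqrt b\to z\in[-\infty,\infty]$. Then the probabilities that (1) converges to $(1,1)$ and to $(0,0)$ tend, respectively, to
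$$\Phi\Big(\frac{z+\mu\gamma}\sigma\Big)\quad\text{and}\quad1-\Phi\Big(\frac{z+\mu\gamma}\sigma\Big).$$

*Proof:* Fix $\ell>|R(p_0)|$, and let $\tau$ be the exit time from the region $|R|<\ell$, $|S|<2\ell$. Its closure is compact in the open square, so $K\ge K_0>0$ there.

Write $p(k+1)-p(k)=\lambda h+\zeta_k$. Given the past, $\zeta_k=O(\lambda)$ has mean zero, covariance $\lambda b\,\Xi$ and fourth moment $O(\lambda^2b^2)$. By the inequalities of Doob and Gronwall, $p(\lfloor t/\lambda\rfloor)$ converges in probability to the solution from $p_0$, uniformly on bounded intervals. This solution stays in the region.

Let $P_k\triangleq\prod_{l<k}(1+\lambda K(p(l)))$, and let $Z_k\triangleq S(p(k))/P_k$, stopped at $\tau$. For $k<\tau$,
$$Z_{k+1}-Z_k=P_{k+1}^{-1}\Big[\nabla S\cdot\zeta_k+\tfrac12\lambda^2\nabla^2S[h,h]+O(\lambda|\zeta_k|+\lambda^3)\Big].$$
We have $P_k\ge(1+K_0\lambda)^k$ and $\lambda/\sqrt b\to\gamma$. The error terms therefore sum to $o(\sqrt b)$ in $L^1$, and the rounds after $t/\lambda$ contribute $O(e^{-K_0t/2}\sqrt b)$ in $L^1$.

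For the earlier rounds, use the martingale central limit theorem [18, Cor. 3.1]. It gives a normal limit when the sum of the conditional variances converges in probability to a constant and the sum of the fourth moments tends to zero. Letting $t\to\infty$, we obtain, for $k_0\triangleq\lceil\lambda^{-1}\ln^2b\rceil$,
$$(Z_{k_0}-Z_0)/\sqrt b\ \Rightarrow\ N(\mu\gamma,\sigma^2).$$
If $\tau>k_0$, then $Z_{k_0}=o(\sqrt b)$, and this has vanishing probability. Hence $\tau\le k_0$ with probability tending to one, and $S(p(\tau))$ is positive with limiting probability $\Phi((z+\mu\gamma)/\sigma)$.

Next take a smooth function of $R$ that is nondecreasing in $|R|$, vanishes near $[-|R(p_0)|,|R(p_0)|]$, and equals one for $|R|\ge\ell$. By (13), its expected increase per round before $\tau$ is at most $O(\lambda^2)$. An exit through $|R|\ge\ell$ by time $k_0$ thus has probability $O(\lambda\ln^2b)\to0$. At any other exit, $\phi_1$ and $\phi_2$ have the sign of $S$ and modulus at least $\ell/2$.

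Suppose the sign is positive; the other case is symmetric. Then $x-x^*$ and $y-y^*$ exceed a constant $2\eta>0$. Stop the process if either falls to $\eta$. Until then, $x$ has drift at least $\lambda\kappa\eta\,x(1-x)$ and conditional variance at most $\lambda b\,x(1-x)$. Its total expected drift is at most one, so its martingale part has total variance at most $b/(\kappa\eta)$. The same holds for $y$.

By Doob's inequality, the process is stopped with probability $O(b)$. If it is not stopped, both coordinates converge and have summable drifts, so the limit is $(1,1)$. □

### B. Example

*Theorem 2:* Consider the game with reward probabilities
$$\begin{bmatrix}0.9&0.3\\0.3&0.6\end{bmatrix}.$$
There is $\mu_0>0$ with the following property. If $b\to0$ and $n\sqrt b\to\gamma\in(0,\infty)$, there are initial states tending to $(1/7,4/7)$ from which the probability of reaching the optimum tends to $\Phi(\mu_0\gamma)$ for the sequential algorithm and to $\Phi(-\mu_0\gamma)$ for the module.

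*Proof:* Here $x^*=y^*=1/3$. On the separatrix, $x(1-x)^2=y(1-y)^2$. Dividing by $x-y$ shows that it is an arc of the ellipse
$$Q(x,y)\triangleq(1-x-y)^2-xy=0.$$
This arc contains $p_0=(1/7,4/7)$.

Along the arc, $\nabla S=-\theta\nabla Q$ with $\theta>0$, as is seen at $(1/3,1/3)$. Both $S$ and $Q$ vanish along the solution from $p_0$. Differentiating twice in time gives $\nabla^2S[h,h]=-\theta\nabla^2Q[h,h]<0$. Thus $\mu<0$.

Apply Proposition 1 with $z=|\mu|\gamma/2$, once to the module and once to $n=1$. The result follows with $\mu_0=|\mu|/(2\sigma)$. □

*Remark 2:* The module steps along tangents to the ellipse, which carries it a distance of order $nb$ toward the inferior mode. Noise hides only displacements of order $\sqrt b$. For small $\gamma$, the example attains the order of (12). For large $\gamma$, the two algorithms select opposite modes with probability near one.

## IV. General Fusers

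The bias in Theorem 2 is systematic, so a nonlinear fuser might be expected to correct it. Let $q_{i1},q_{i2}$ be the total payoffs to the two actions of player $i$ in a round of $n$ plays. Consider schemes
$$x\leftarrow x+\lambda v_1\Big(x,\frac{q_{11}}n,\frac{q_{12}}n\Big),\qquad y\leftarrow y+\lambda v_2\Big(y,\frac{q_{21}}n,\frac{q_{22}}n\Big) \tag{14}$$
that keep the state in the unit square. The fuser of [1] is $v^0(x,r,r')=(1-x)r-xr'$.

The functions $v_i$ may depend arbitrarily on $b$, $n$ and $\lambda$, but not on the game or the round. Call such a family *regular* if, for some fixed $L$,

- each $v_i$ is bounded by $L$ and is $L$-Lipschitz;
- $|v_i|\ge|v^0|/L-o(1)$ uniformly as $b\to0$.

The second condition ensures that the scheme does move at speed of order $\lambda$, that is, $\lambda/b$ times faster than the sequential algorithm.

### A. Information Available to a Fuser

The pair $(q_{11},q_{12})$ consists of multinomial counts with cell probabilities $x(F+(1-x)F_x)$ and $(1-x)(F-xF_x)$. The other player is similar. Put
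$$s_1\triangleq\frac{1-2x}{\sqrt{x(1-x)}},\quad m_1\triangleq\sqrt{x(1-x)}\,F_x,\quad s_2\triangleq\frac{2y-1}{\sqrt{y(1-y)}},\quad m_2\triangleq-\sqrt{y(1-y)}\,F_y.$$
The mean $\bar v_i$ of $v_i$ then depends on the game and the state only through $(s_i,m_i,F)$.

The function $J\triangleq\kappa RS=\kappa(\phi_1^2-\phi_2^2)$ vanishes on the separatrix. Where $F_xF_y\ne0$, differentiation gives
$$\frac{\nabla J\cdot\bar v}{F_xF_y}=\frac{\bar v_1}{h_1}-\frac{\bar v_2}{h_2},\qquad \frac{\nabla^2J[h,h]}{F_xF_y}=\Gamma-s_1m_1+s_2m_2, \tag{15}$$
with $\Gamma\triangleq\kappa(m_1^2-m_2^2)/(F_xF_y)$.

The first expression in (15) is a difference of two terms, each depending on one player's data. The next lemma shows that $\Gamma$ is not of this form on separatrices.

*Lemma 4:* Consider pairs consisting of a game in $\mathcal G$ and a point of its separatrix with $x<x^*$. On some open set of such pairs, $(s_1,m_1,s_2,m_2,F)$ are smooth coordinates ranging over a box $\mathcal O$, and $\partial^2\Gamma/\partial s_1\partial m_2<0$.

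*Proof:* The five quantities and $\kappa$ determine the game and the point. With $t\triangleq1/(\kappa\sqrt{x(1-x)y(1-y)})$,
$$x^*=x+tm_2\sqrt{x(1-x)},\qquad y^*=y-tm_1\sqrt{y(1-y)}.$$
Taylor's formula gives
$$\mathcal D(x^*,x)=\tfrac12(tm_2)^2-\tfrac16s_1(tm_2)^3+\tfrac1{12}(1+s_1^2)(tm_2)^4+O(t^5).$$
The same formula holds for $\mathcal D(y^*,y)$ with the indices exchanged. Hence $J=0$ reads $m_2^2-m_1^2=tB$, where $B$ is analytic and
$$B=\tfrac13(s_1m_2^3-s_2m_1^3)-\tfrac t6\big[(1+s_1^2)m_2^4-(1+s_2^2)m_1^4\big]+O(t^2).$$
On this set, $\Gamma=B/(m_1m_2)$.

Near $(s_1,m_1,s_2,m_2)=(1,1,0,1)$ and $t=0$, the implicit function theorem gives $t$ as a smooth function. At $(s_1,1,0,1)$ we have
$$t=0,\qquad \frac{\partial t}{\partial m_2}=\frac6{s_1},\qquad \frac{\partial\Gamma}{\partial m_2}=\frac{2s_1}3-\frac{s_1^2}6\cdot\frac6{s_1}=-\frac{s_1}3.$$
The mixed derivative is thus $-1/3$. It remains negative for $m_2$ slightly above one. There $t$ is small and positive, so $\kappa>0$, $x<x^*<1$ and $0<y^*<y$.

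Now multiply $m_1,m_2,\kappa$ by a small common factor. This changes neither $x^*,y^*$ nor the mixed derivative. For $F$ near $1/2$, all reward probabilities then lie in $(1/4,1)$. The pair depends smoothly on the five quantities, and they depend smoothly on the pair. □

### B. Lower Bound

*Theorem 3:* Let $b\to0$, $\lambda\to0$, $\lambda/\sqrt b\to\infty$ and $n\ge\lambda/b$. Take any regular family of fusers and any $\delta<1/2$. For all sufficiently small $b$, there are a game in $\mathcal G$, an initial state and a mode such that the probabilities of convergence to that mode, under (14) and under the sequential algorithm with parameter $b$, differ by more than $\delta$.

*Proof:* Suppose that, along a subsequence, all such differences are at most $\delta$.

Shrink $\mathcal O$ so that its games lie in a compact subset of $\mathcal G$, and its values of $x$ lie in the interior of a compact interval $X\subset(0,x^*)$. Write the separatrix as $y=y_0(x)$. Near the arc over $X$, the quantities $|J|$, $|S|$ and $|y-y_0(x)|$ are comparable. All estimates below are uniform over these games.

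Coupling the plays shows that $\bar v$ is uniformly Lipschitz, both in the state and on $\mathcal O$. Each $v_i$ has variance $O(1/n)$, and $\bar v_i$ is within $O(n^{-1/2})$ of the value of $v_i$ at the mean counts. Since $n\to\infty$, we have $|\bar v_i|\ge|h_i|/L-o(1)$.

Let $\Psi(p)\triangleq p+\lambda\bar v(p)$, and let $T(x)$ be the first coordinate of $\Psi(x,y_0(x))$. The orbit of $x\in X$ under $T$ is monotone and leaves $X$ after $k(x)=O(1/\lambda)$ steps. Put
$$z_k\triangleq\Psi^k(x,y_0(x)),\qquad \hat z_k\triangleq(T^kx,\,y_0(T^kx)).$$

*Step 1: The mean path follows the separatrix.* We claim that
$$\max_{k\le k(x)}\big(|J(z_k)|+|z_k-\hat z_k|\big)=o(\lambda). \tag{16}$$
Fix $\varepsilon\in(0,1)$. As long as $|J(z_k)|<\varepsilon\lambda$, the first coordinate of $z_k$ follows $T$ with error $O(\varepsilon\lambda^2)$ per step. Gronwall's inequality then gives $|z_k-\hat z_k|=O(\varepsilon\lambda)$.

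Suppose that, along a further subsequence, $|J(z_k)|\ge\varepsilon\lambda$ at some first time $k\le k(x)$. Say $J(z_k)>0$; the other sign is treated alike. Start (14) near $z_0$, at the point with the same $x$ and with $J=-\varepsilon'\lambda$, where $\varepsilon'>0$ is a sufficiently small constant.

The noise over $O(1/\lambda)$ rounds has variance $O(\lambda/n)=o(\lambda^2)$. By the inequalities of Doob and Gronwall, the state at round $k$ is within $O(\varepsilon'\lambda)$ of $z_k$ with probability tending to one. It then has $J\ge\varepsilon\lambda/2$.

The initial state and the state at round $k$ are thus on opposite sides of the separatrix, at distances of order $\lambda\gg\sqrt b$. By Proposition 1 with $z=\pm\infty$, the sequential algorithm selects opposite modes from them with probability tending to one. By our supposition and the Markov property, (14) converges to each of the two modes with probability at least $1-\delta-o(1)$. This is impossible, and (16) follows.

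*Step 2: The one-step error vanishes on average.* Let $\eta(x)\triangleq J(\Psi(x,y_0(x)))$. Define $U(x)\triangleq\sum_{k<k(x)}\eta(T^kx)$ on $X$, and $U=0$ elsewhere.

The function $J\circ\Psi-J$ has Lipschitz constant $O(\lambda)$. Replacing $\hat z_k$ by $z_k$ in the sum, and telescoping, gives $\sup|U|=o(\lambda)$ by (16).

On $X$ we have $\eta=U-U\circ T$. Moreover, $T(x)=x+O(\lambda)$ and $T'=1+O(\lambda)$ almost everywhere. For smooth $\psi$ supported in the interior of $X$, a change of variable gives
$$\int\psi\eta\,dx=\int\big[\psi-(\psi\circ T^{-1})(T^{-1})'\big]U\,dx=o(\lambda^2).$$
Integrate also over the games, and pass to the coordinates of Lemma 4. For every smooth $\psi$ with compact support in $\mathcal O$,
$$\int_{\mathcal O}\psi\,\frac{\eta}{F_xF_y}=o(\lambda^2). \tag{17}$$

*Step 3: No regular family satisfies (17).* By Taylor's formula and (15),
$$\frac\eta{F_xF_y}=\lambda\Big(\frac{\bar v_1}{h_1}-\frac{\bar v_2}{h_2}\Big)+\frac{\lambda^2}2\,\frac{\nabla^2J[\bar v,\bar v]}{F_xF_y}+O(\lambda^3). \tag{18}$$
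By the Arzelà–Ascoli theorem, both ratios $\bar v_i/h_i$ converge uniformly along a subsequence. The terms of order $\lambda$ in (17) show that their limits are equal. One limit depends only on $(s_1,m_1,F)$, and the other only on $(s_2,m_2,F)$. Their common value is therefore a function $w(F)$, with $|w|\ge1/L$. Thus $\bar v\to w(F)h$.

Take $\psi=\partial^2\chi/\partial s_1\partial m_2$, where $\chi\ge0$ is a nonzero smooth function with compact support in $\mathcal O$. The first term of (18) then integrates to exactly zero, for every $b$. Divide (17) by $\lambda^2$, pass to the limit, and integrate by parts using (15). The result is
$$\int_{\mathcal O}\chi\,w(F)^2\,\frac{\partial^2\Gamma}{\partial s_1\partial m_2}=0,$$
which contradicts Lemma 4. □

*Corollary 1:* Fix $D\ge4$ and $0<d\le1/4$, and let $b\to0$ with $nb\le1$. Consider the supremum of the left side of (12) over all initial states and all common payoff games with at most $D$ actions, binary payoffs and $f\ge d$. It tends to zero if and only if $n\sqrt b\to0$.

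*Proof:* Sufficiency is Theorem 1. For necessity, pass to a subsequence on which $n\sqrt b$ has a limit in $(0,\infty]$ and $\lambda$ converges.

If $\lambda\to0$, both algorithms converge to pure profiles by Lemma 1. Theorem 2, or Theorem 3 with $v_i=v^0$, separates the laws of their limits.

If $\lambda\to\lambda_0>0$, start the game of Theorem 2 at $p_0=(1/7,4/7)$. After one round the module tends in probability to $p_0+\lambda_0h(p_0)$, which lies outside the ellipse. After $n$ plays the sequential algorithm tends to a point on the ellipse. □

*Remark 3:* The lower bounds are worst-case statements, and they use initial states near a separatrix. They do not affect the accuracy bound of [1] for a single module. Theorem 3 does not cover fusers that remember earlier rounds or exchange information between players.

## V. Conclusion

In common payoff games with binary payoffs and reward probabilities bounded below, modules of size $o(b^{-1/2})$ were shown to reproduce the sequential algorithm at all times, $n$ times faster. The guarantee is uniform over games of a given size. A $2\times2$ example shows that it ends at order $b^{-1/2}$. Beyond that order, regular small-step fusers cannot restore it, because the necessary correction cannot be assembled from the two players' separate observations. The constant in Theorem 1 has not been optimized. Its true dependence on $D$ and $d$, and the extension to payoffs in $[0,1]$, are left open.
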